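# A SHORT PRIMAL PROOF OF TSENG'S ERROR BOUND FOR PERTURBED LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that a linear program is perturbed by moving its right-hand side and adding a small multiple of a separable function to its cost. When the summands of this function are strictly convex and continuously differentiable on $(0,\infty)$, Tseng bounded, for small perturbations, the deviation of the perturbed solution from the optimal solution that the function selects, assuming both exist. We give a short proof of this bound by testing the two solutions against a single direction. The proof uses neither multipliers nor Hoffman's lemma. It also bounds the Euclidean distance between the two solutions by the same quantity, and it weakens Tseng's boundedness and feasibility hypotheses to finiteness of the perturbed optimal values.

## 1 Introduction

This note concerns the error bound of Tseng [Tse99] for nonlinearly perturbed linear programs. Its purpose is to show that the bound has a short proof that stays in the primal space.

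Given $A\in\Re^{m\times n}$, $b\in\Re^m$ and $c\in\Re^n$, let (P) be the problem

$$\begin{array}{ll}\text{minimize} & c^Tx\\ \text{subject to} & Ax\le b,\ x\ge 0,\end{array}$$

with feasible set $X$ and optimal set $S\neq\emptyset$. For $\epsilon>0$, let $(P^\epsilon)$ be the problem

$$\begin{array}{ll}\text{minimize} & c^Tx+\epsilon f(x)\\ \text{subject to} & Ax\le b^\epsilon,\ x\ge 0,\end{array}$$

with optimal set $S^\epsilon$. Here $b^\epsilon\to b$ as $\epsilon\to0$, and $f(x)=\sum_{j=1}^n f_j(x_j)$. Each $f_j$ is finite and continuous on $(0,\infty)$, with $f_j(0)=\lim_{\xi\downarrow0}f_j(\xi)\in\Re\cup\{\infty\}$. The optimal solutions of (P) that $f$ selects form the set

$$S^*:=\arg\min\Big\{\sum_{j\in J^*}f_j(x_j):x\in S\Big\},$$

where $J^*$ indexes the coordinates that do not vanish identically on $S$. By convexity, some point of $S$ has all of these coordinates positive, so the sum is finite at every point of $S^*$.

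Particular choices of $f$ have their own literature. For $f_j(\xi)=\xi^2/2$ and $b^\epsilon=b$, the perturbed solution lies in $S^*$ once $\epsilon$ is small [MaM79, Man84], and the threshold is determined for polytopes in [GoN24]. For $f_j(\xi)=-\ln\xi$ one obtains the central path, whose limiting behavior is analyzed in [McL80, AdM91] and, under changes of the data, in [HSZ98, Hol04]. For $f_j(\xi)=\xi\ln\xi$ and $b^\epsilon=b$, Cominetti and San Martín [CoS94] established exponential convergence. Weed [Wee18] gave a simple proof, with explicit constants, that the distance to $S$ decays exponentially in this case when $X$ is bounded.

Tseng treated general $f$ and $b^\epsilon$. He showed that, if $S^*\ne\emptyset$ and $f$ is finite somewhere on $X$, limits of perturbed solutions lie in $S^*$ [Tse99, Proposition 1]. His main result is an error bound for strictly convex, continuously differentiable $f_j$ [Tse99, Proposition 2]. The only proof of that bound known to us is the original one. It starts from the convergence result and the Karush-Kuhn-Tucker conditions, and applies Hoffman's lemma [Hof52] three times. A compactness argument in the dual space then partitions the coordinates, and three groups of coordinates are estimated by three different methods.

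We estimate all coordinates at once (see Proposition 2). If the bound fails, the normalized differences between the perturbed solutions and the selected solution have a cluster point $d$. The selected solution can move along $d$, the perturbed solutions can move along $-d$, and the resulting first-order inequalities contradict strict convexity. Convergence is a consequence of this argument and is not used in it. For completeness, we also give a brief proof of Tseng's convergence result, which needs no convexity (see Proposition 1).

Two ideas are borrowed. The first is to move two optimal solutions toward each other along a direction that agrees in sign with their difference. This underlies the proximity theorems of Cook et al. [CGST86] and their versions for separable objectives by Granot and Skorin-Kapov [GrS90] and Hochbaum and Shanthikumar [HoS90]. In that literature the direction comes from a decomposition into generators of a polyhedral cone (see [ENV21] for a survey), which we do not need. The second is to normalize a sequence of counterexamples and pass to a limit, as Tseng does for one of his groups of coordinates [Tse99, (10)].

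We mostly keep the notation of [Tse99]. The norm is Euclidean, and $x_K$ is the subvector of $x$ indexed by $K$, with $\|x_\emptyset\|=0$. We fix a sequence $\Upsilon$ of positive scalars tending to zero, and $\epsilon$ always ranges over $\Upsilon$. For $x\in\Re^n$ and $\beta\in\Re^m$, we define the slack vector

$$s(x,\beta):=(\beta-Ax,\ x)\in\Re^{m+n}.$$

The map $s$ is linear, and the constraints of (P) and $(P^\epsilon)$ read $s(x,b)\ge0$ and $s(x,b^\epsilon)\ge0$.

## 2 Convergence of the Perturbed Solutions

Part (b) below is [Tse99, Proposition 1]. Tseng's proof has two cases and handles the second by a translation. We observe that translations suffice throughout. Only part (a) is used in Section 3, and only to exclude infinite objective values.

**Proposition 1** *Let $x^*\in S^*$, and let $\hat x\in X$ satisfy $f(\hat x)<\infty$. If the vectors $x^\epsilon\in S^\epsilon$, $\epsilon\in\Upsilon$, converge to $x^\infty$, then (a) $f(x^\epsilon)<\infty$ for all small $\epsilon$, and (b) $x^\infty\in S^*$.*

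**Proof.** Clearly $x^\infty\in X$. For fixed $y\in X$ and $\alpha\in(0,1)$, the point $z^\epsilon:=x^\epsilon+\alpha(y-x^\infty)$ is feasible for $(P^\epsilon)$ when $\epsilon$ is small. Indeed, the $i$th component of

$$s(z^\epsilon,b^\epsilon)=s(x^\epsilon,b^\epsilon)+\alpha s(y,b)-\alpha s(x^\infty,b)$$

is nonnegative if $s_i(x^\infty,b)=0$, and has a positive limit otherwise.

(a) Take $y=\hat x$. If $f_j(0)=\infty$, then $\hat x_j>0$, so $z_j^\epsilon$ has a positive limit. Thus, for small $\epsilon$, $f(z^\epsilon)$ is finite, and by optimality so is $f(x^\epsilon)$.

(b) Take $y=x^*$, and put $d:=x^*-x^\infty$ and $D:=\{j:d_j\ne0\}$. Comparing the costs of $x^\epsilon$ and $z^\epsilon$ and cancelling their common terms, which are finite by (a), gives

$$\sum_{j\in D}f_j(x_j^\epsilon)\le\frac{\alpha}{\epsilon}\,c^Td+\sum_{j\in D}f_j(x_j^\epsilon+\alpha d_j).$$

The left side is bounded below. The last sum has a finite limit, since $x_j^\infty+\alpha d_j>0$ for $j\in D$. Hence $c^Td\ge0$. As $x^*\in S$, it follows that $c^Td=0$, $x^\infty\in S$ and $D\subseteq J^*$. Letting $\epsilon\to0$ and then $\alpha\to1$ yields $\sum_{j\in D}f_j(x_j^\infty)\le\sum_{j\in D}f_j(x_j^*)$. The two points agree outside $D$, so $x^\infty\in S^*$. ∎

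## 3 The Local Error Bound

From now on, each $f_j$ is strictly convex and continuously differentiable on $(0,\infty)$, and $\nabla f_j(0):=\lim_{\xi\downarrow0}\nabla f_j(\xi)$. Thus $\nabla f_j:[0,\infty)\to[-\infty,\infty)$ is continuous and strictly increasing. Where $f_j(\xi)$ is finite, the one-sided derivative of $f_j$ in a direction $\delta\neq0$ (with $\delta>0$ if $\xi=0$) is $\nabla f_j(\xi)\delta$. At $\xi=0$ this follows from the mean value theorem. Such a derivative is never $+\infty$, so sums of them are well defined.

Given $x^*\in S^*$, put

$$J:=\{j:\nabla f_j(x_j^*)>-\infty\},\qquad \phi_j(\xi,\psi):=(\xi-\psi)(\nabla f_j(\xi)-\nabla f_j(\psi)),$$

and $J^c:=\{1,\dots,n\}\setminus J$. Note that $x_j^*=0$ for $j\in J^c$.

Tseng's theorem states that hypothesis (i) below implies (1) and (2). The weaker hypothesis (ii) and the further conclusion (3) come with our proof.

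**Proposition 2** *Let each $f_j$ be strictly convex and continuously differentiable on $(0,\infty)$. Let $x^*\in S^*$ and $x^\epsilon\in S^\epsilon$, $\epsilon\in\Upsilon$, and suppose that either*

*(i) the sequence $x^\epsilon$ is bounded, and some $\hat x\in X$ has $\nabla f_j(\hat x_j)>-\infty$ for all $j$; or*

*(ii) $f(x^\epsilon)<\infty$ for all small $\epsilon$.*

*Then $x^\epsilon\to x^*$, and there are constants $\bar\epsilon,\rho,\tau>0$ with the following property. For each $\epsilon\in\Upsilon$ with $\epsilon\le\bar\epsilon$, there is a set $K\subseteq J^c$ such that, with $L:=J^c\setminus K$,*

$$x_j^\epsilon\le\nabla f_j^{-1}(-\rho/\epsilon)\quad\forall j\in K,\tag{1}$$

$$\sum_{j\in J}\phi_j(x_j^\epsilon,x_j^*)+\|x_L^\epsilon\|\le\tau\left(\|b^\epsilon-b\|+\|x_K^\epsilon\|\right),\tag{2}$$

$$\|x^\epsilon-x^*\|\le\tau\left(\|b^\epsilon-b\|+\|x_K^\epsilon\|\right).\tag{3}$$

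**Proof.** Under (i) we have $f(\hat x)<\infty$, and every subsequence of $x^\epsilon$ has a convergent subsequence, so Proposition 1(a) gives (ii). We therefore assume (ii). Define

$$K(\epsilon,\rho):=\{j\in J^c:\epsilon\nabla f_j(x_j^\epsilon)\le-\rho\}.$$

We claim that, for some $\rho>0$,

$$\rho\|x^\epsilon-x^*\|\le\|b^\epsilon-b\|+\|x^\epsilon_{K(\epsilon,\rho)}\|\qquad\text{for all }\epsilon\in\Upsilon\text{ with }\epsilon\le\rho.\tag{4}$$

Suppose not. Then, for each $k=1,2,\dots$, the choice $\rho=1/k$ fails at some $\epsilon_k\le1/k$. Writing $x^k,b^k,K^k$ for $x^{\epsilon_k},b^{\epsilon_k},K(\epsilon_k,1/k)$, and $r_k:=\|x^k-x^*\|$, we have

$$\|b^k-b\|+\|x^k_{K^k}\|<r_k/k.\tag{5}$$

In particular $r_k>0$, and along a subsequence $(x^k-x^*)/r_k$ converges to a unit vector $d$. Let $D:=\{j:d_j\ne0\}$. In what follows, $k$ is a sufficiently large index of this subsequence.

Put $s^k:=s(x^k,b^k)$, $s^*:=s(x^*,b)$ and $u:=s(d,0)$. By (5), $(b^k-b)/r_k\to0$, so $(s^k-s^*)/r_k\to u$. Hence

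$$u_i>0\ \Rightarrow\ s_i^k>s_i^*\ge0,\qquad\qquad u_i<0\ \Rightarrow\ s_i^*>s_i^k\ge0.\tag{6}$$

It follows that $s^*+tu\ge0$ and $s^k-tu\ge0$ for all small $t>0$ (how small may depend on $k$). In other words, $x^*+td$ is feasible for (P) and $x^k-td$ is feasible for $(P^{\epsilon_k})$. Since $x^*$ and $x^k$ solve these problems and $f(x^k)<\infty$,

$$0\le c^Td\le-\sum_{j\in D}\epsilon_k\nabla f_j(x_j^k)d_j.\tag{7}$$

The last $n$ components of (6) say that $x_j^k-x_j^*$ has the sign of $d_j$ for $j\in D$. As $\nabla f_j$ is strictly increasing,

$$\nabla f_j(x_j^k)d_j>\nabla f_j(x_j^*)d_j\quad\forall j\in D.\tag{8}$$

Next, $\liminf_k\epsilon_k\nabla f_j(x_j^k)d_j\ge0$ for every $j\in D$. For $j\in J$, this follows from (8), whose right side is then a finite constant. For $j\in J^c$, we have $x_j^k/r_k\to d_j$, so $d_j>0$ and (5) forces $j\notin K^k$. Hence $\epsilon_k\nabla f_j(x_j^k)d_j>-d_j/k$.

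Letting $k\to\infty$ in (7) now gives $c^Td=0$. Thus $x^*+td\in S$ for small $t>0$, and so $D\subseteq J^*$. Using in turn $x^*\in S^*$, (8) and (7), we obtain

$$0\le\sum_{j\in D}\nabla f_j(x_j^*)d_j<\sum_{j\in D}\nabla f_j(x_j^k)d_j\le0.$$

This contradiction proves (4).

Fix $\rho$ as in (4) and take $K:=K(\epsilon,\rho)$. For $j\in J^c$ we have $\nabla f_j(0)=-\infty$, so $\nabla f_j^{-1}(-\rho/\epsilon)$ is defined for small $\epsilon$ and tends to zero. The definition of $K$ gives (1), and then (4) gives $x^\epsilon\to x^*$. Consequently, for small $\epsilon$, we have $|\nabla f_j(x_j^\epsilon)-\nabla f_j(x_j^*)|\le1$ for all $j\in J$, whence

$$\sum_{j\in J}\phi_j(x_j^\epsilon,x_j^*)+\|x_L^\epsilon\|\le\sum_{j=1}^n|x_j^\epsilon-x_j^*|\le\sqrt n\,\|x^\epsilon-x^*\|.$$

By (4), both (2) and (3) hold with $\tau=\sqrt n/\rho$. ∎

Under the hypotheses of Proposition 2, (1) and (3) combine to give, for small $\epsilon$,

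$$\|x^\epsilon-x^*\|\le\tau\Big(\|b^\epsilon-b\|+\sum_{j\in J^c}\nabla f_j^{-1}(-\rho/\epsilon)\Big).\tag{9}$$

In [Tse99], a distance estimate is drawn from (2) under the additional assumption that $\phi_j(\xi,x_j^*)\ge\sigma|\xi-x_j^*|^p$ near $x_j^*$ for $j\in J$, with $\sigma>0$. For those coordinates it gives the $p$th root of the right side of (9), up to a constant. Inequality (9) needs neither that assumption nor the root.

Each term of the sum in (9) equals $\epsilon/\rho$ for the logarithm and $\exp(-1-\rho/\epsilon)$ for the entropy. For the quadratic function, $J^c$ is empty and $\|x^\epsilon-x^*\|\le\tau\|b^\epsilon-b\|$. When $b^\epsilon=b$, this is the exactness property of [MaM79, Man84].

The order of (9) cannot be improved in general. Take $b=1$ and the perturbed problem

$$\begin{array}{ll}\text{minimize} & x_1-\epsilon\ln x_1-\epsilon\ln x_2\\ \text{subject to} & x_1+x_2\le b^\epsilon,\ x\ge0.\end{array}$$

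Here $x^*=(0,1)$ and $J^c=\{1\}$. The solution satisfies $x_1^\epsilon+x_2^\epsilon=b^\epsilon$ and $\epsilon/x_1^\epsilon=1+\epsilon/x_2^\epsilon$, so $x_1^\epsilon/\epsilon\to1$. The norm of $x^\epsilon-x^*=(x_1^\epsilon,\ b^\epsilon-b-x_1^\epsilon)$ is therefore of exact order $\epsilon+|b^\epsilon-b|$, as is the right side of (9).
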